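# Error Exponents of Kernel Two-Sample Tests with Finitely Many Permutations

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel two-sample test with a deterministic vanishing threshold has the optimal type-II error exponent for every bounded continuous characteristic kernel. In practice, the threshold is computed from $B$ random permutations, and the decay rate of the resulting test has not been characterized. In this work, we determine it. With a fixed kernel and a fixed $B$, the exponent is strictly suboptimal and depends on the kernel. For nearby distributions it is a spectrally regularized distance, with ridge parameter of order $1/B$. With a Gaussian kernel on $\mathbb R^d$ whose bandwidth $h$ vanishes, subject to $(n+m)h^d\to\infty$, we find the logarithm of the error probability up to a factor $1+o(1)$ for every growth rate of $B$. This test is exponentially consistent if and only if $B$ is at least of order $h^{-d}/\log(1/h)$. We also give a kernel statistic that attains the best exponent possible with $B$ random permutations. As an application, we show that the minimax optimal Gaussian kernel test with a constant number of permutations is not exponentially consistent.

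## 1 Introduction

The two-sample problem asks whether $n$ observations from $P$ and $m$ observations from $Q$ share a common distribution. A standard nonparametric solution compares the maximum mean discrepancy (MMD) between the empirical measures with a threshold [3]. Zhu, Chen and Chen [1] proved that, for a suitable deterministic threshold, the type-II error probability of this test is $e^{-(n+m)(D^*+o(1))}$. The exponent $D^*$ does not involve the kernel, and no test of the same level has a larger one. This work was extended in [2]. Recent papers give second-order terms and further optimal tests on finite alphabets [4, 5, 6].

The deterministic threshold is too conservative for practical use. One normally draws a few hundred random permutations instead, as in the experiments of [1]. The analysis in [1] does not cover this test, and its authors propose taking the minimum of the random and deterministic thresholds. This raises a question: is that step only a convenience for the proof, or does the ordinary permutation test have a different exponent?

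Existing results suggest that little is lost. Random permutations preserve the level exactly [7, 9], and classical bounds on the loss of power are mild [7, 8], although power need not be monotone in their number [12]. A number of permutations independent of the sample size suffices for minimax separation rates [10, 11]. These results do not determine the rate at which the error vanishes at a fixed alternative.

Our first goal is to find this rate for a fixed kernel. We obtain the exact exponent for each number $B$ of permutations and show that $D^*$ is attained if and only if $B\to\infty$. For finite $B$ the kernel enters the exponent itself, which can be an arbitrarily small fraction of $D^*$.

Our second goal, and the main result, is to treat vanishing bandwidths. We give one asymptotic formula for every sequence $B$, with a transition at $B\asymp h^{-d}/\log(1/h)$. Below the transition, the test can be defeated by a tight cluster containing a vanishing fraction of the observations, which the permutations split unevenly. A related effect of overloaded cells is known for the null tails of chi-square and collision statistics [15, 16].

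We also determine the best exponent over all statistics when $B$ is fixed. This part rests on viewing a permutation test as a list decoder for a random code. On finite alphabets the answer then follows from Merhav [13], and we extend it to Polish spaces with a kernel statistic.

Section 2 describes the test. Section 3 states the results and discusses them, Section 4 applies them to minimax optimal tests, and Section 5 concludes. Complete proofs are in the appendices.

## 2 Maximum mean discrepancy, permutation testing, and error exponents

**Maximum mean discrepancy.** Let $\mathcal X$ be a Polish space and $\mathcal P$ its Borel probability measures, with the weak topology. We write $Pf=\int f\,dP$. Throughout, $k$ is a bounded continuous characteristic kernel with $k(x,x)\le K$ and reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$. With $\mu_k(P)=\int k(x,\cdot)\,dP(x)$, the MMD is $d_k(P,Q)=\|\mu_k(P)-\mu_k(Q)\|$. It is a metric, and it is continuous on $\mathcal P\times\mathcal P$.

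**Permutation testing.** Let $x^n\sim P$ and $y^m\sim Q$ be independent i.i.d. samples, and let $z=(x^n,y^m)$ and $N=n+m$. We assume $n/N\to c\in(0,1)$ and put $\bar c=1-c$. In finite-sample formulas, $c$ stands for $n/N$.

A labeling is a vector $u\in\{0,1\}^N$ with $n$ ones. It splits $z$ into two groups with empirical measures $\hat P^u$ and $\hat Q^u$. The true labeling is $u^0$. A statistic $T(u)$ is a measurable function of $(\hat P^u,\hat Q^u)$. The kernel test uses
$$W(u)=\Big\|\sum_{i=1}^N(u_i-c)k(z_i,\cdot)\Big\|=Nc\bar c\,d_k(\hat P^u,\hat Q^u).$$

Fix $\alpha\in(0,1)$, draw independent uniform labelings $u^1,\dots,u^B$, and assume
$$r:=\lfloor\alpha(B+1)\rfloor\ge1 .$$
The permutation test accepts $H_0:P=Q$ when $T(u^b)\ge T(u^0)$ for at least $r$ indices $b\ge1$. It has level $\alpha$ [9]. Its type-II error probability is denoted by $\beta$.

Let $\Pi=\mathbf P_u(T(u)\ge T(u^0))$, with $u$ uniform, be the exact permutation $p$-value. It is a function of $z$.

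**Lemma 1.** *For integers $1\le j\le r$, we have $\mathbf E\,\Pi^r\le\beta\le(2e/\alpha)^j\,\mathbf E\,\Pi^j$.*

*Proof.* Given $z$, the number $Z$ of exceedances is binomial with parameters $B$ and $\Pi$. Hence
$$\Pi^r\le\mathbf P(Z\ge r\mid z)\le\tbinom Bj\tbinom rj^{-1}\Pi^j\le(eB/r)^j\Pi^j,$$
and $B\le2r/\alpha$. ∎

**Error exponents.** Let $D$ be the Kullback–Leibler divergence. For $R,S\in\mathcal P$ with mixture $M=cR+\bar cS$, set
$$I(R,S)=cD(R\|P)+\bar cD(S\|Q),\qquad J(R,S)=cD(R\|M)+\bar cD(S\|M).$$
Both functions are jointly convex, and $J\le\log2$. In terms of densities $p$ and $q$,
$$D^*=\min_R I(R,R)=-\log\int p^cq^{\bar c},$$
with minimizer $R^*\propto p^cq^{\bar c}$. We always assume $0<D^*<\infty$.

Every sequence of level $\alpha$ tests satisfies
$$\limsup -\tfrac1N\log\beta\le D^*. \tag{1}$$
This is the converse of [1], and it covers randomized tests. Indeed, under $(R^*)^N$ the test accepts with probability at least $1-\alpha$, while the likelihood ratio to $P^n\times Q^m$ is $e^{ND^*+o_P(N)}$. A test is *exponentially consistent* if $\liminf-\frac1N\log\beta>0$.

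## 3 Main results

### 3.1 Sanov's theorem for permuted samples

We first record the joint large deviations of the observed and permuted samples. The case $r=0$ is the extended Sanov's theorem of [1]. The general case is a variant of known results on sampling without replacement [18, 19].

**Theorem 1.** *Fix $r\ge0$. The vector $(\hat P^{u^b},\hat Q^{u^b})_{b=0}^r$ satisfies the large deviation principle at speed $N$ with good rate function*
$$I(R_0,S_0)+\sum_{b=1}^rJ(R_b,S_b)$$
*if all the mixtures $cR_b+\bar cS_b$ coincide, and $+\infty$ otherwise.*

The proof is in Appendix A.

### 3.2 Exact exponent with a fixed kernel

Define
$$D_{k,r}=\inf\big\{I(R,S)+rJ(R',S'):\ cR'+\bar cS'=cR+\bar cS,\ \ d_k(R',S')\ge d_k(R,S)\big\}.$$

**Theorem 2.** *Assume that $R^*$ is not a point mass. If $B$ is fixed, the kernel permutation test satisfies*
$$\lim-\tfrac1N\log\beta=D_{k,r},\qquad 0<D_{k,r}<D^*.$$
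*If $B\to\infty$ at any rate, the limit is $D^*$.*

*Proof.* By Lemma 1, it suffices to study the event that $r$ given permutations all reach the observed MMD. Theorem 1 gives its exponent once ties are handled by a perturbation. See Appendix B. ∎

The role of the kernel is explicit when $P$ and $Q$ are close. Fix $M\in\mathcal P$, and consider the operator on the mean-zero subspace of $L^2(M)$ with quadratic form $\|\mu_k(fM)\|^2$. It is compact and injective. Let $(e_i)$ be an orthonormal eigenbasis, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.

**Theorem 3.** *Let $g=\sum_ig_ie_i$ be bounded with $\sum_i g_i^2=1$. For $P=(1+\epsilon\bar cg)M$ and $Q=(1-\epsilon cg)M$,*
$$\lim_{\epsilon\to0}\frac{D_{k,r}}{D^*}=\sum_i g_i^2\,\frac{\lambda_i}{\lambda_i+\lambda_1/r}.$$

The proof is in Appendix C. The weights are those of the regularized kernel Fisher discriminant [20] with ridge parameter $\lambda_1/r$, although the statistic is the plain MMD. Keeping half of $D^*$ in the direction $e_i$ requires $r\ge\lambda_1/\lambda_i$. If $\mathcal X$ is infinite, we can choose $M$ with $\lambda_i\to0$. Thus $\inf_{P,Q}D_{k,r}/D^*=0$ for every kernel and every $B$.

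### 3.3 Exact decay rate with a vanishing bandwidth

Now let $\mathcal X=\mathbb R^d$ and $k(x,y)=\exp(-|x-y|^2/h^2)$, where both $h$ and $B$ may depend on $N$. Let $v=\pi^{d/2}h^d$ be the integral of the kernel. Define
$$\Lambda_0(t)=\log\big(ce^{\bar ct}+\bar ce^{-ct}\big),\qquad\Lambda(t)=\max\{\Lambda_0(t),\Lambda_0(-t)\}.$$
The bandwidth and the number of permutations enter through a single number $\theta_N$, given by
$$L=\tfrac12\log(r/v),\qquad r\Lambda(s)=L\ \ (s>0),\qquad\theta_N=c\bar c\,rs\sqrt v. \tag{2}$$
The distributions enter through the function
$$F(\theta)=\inf_{R,S}\big\{I(R,S)+\theta\,\|R-S\|_2\big\},$$
where $\|R-S\|_2$ is the $L^2$ distance between Lebesgue densities. The function $F$ is nondecreasing, with $F(\theta)\sim\theta\|p-q\|_2$ as $\theta\to0$ and $F(\theta)\to F(\infty):=D^*$ as $\theta\to\infty$.

**Theorem 4.** *Let $P$ and $Q$ have bounded Lebesgue densities $p$ and $q$. Assume $v\to0$ and $Nv\to\infty$. For every sequence $B$, the kernel permutation test satisfies*
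$$-\log\beta=(1+o(1))\,N\,F(\theta_N).$$
*In particular:*

*(i) If $B$ is fixed, then*
$$-\log\beta\sim\tfrac12\min\{n,m\}\,\|p-q\|_2\,\sqrt v\,\log(1/v).$$
*The same holds, in probability, for the error probability conditional on $u^1,\dots,u^B$.*

*(ii) If $rv\log(1/v)\to\rho\in[0,\infty]$, then $-\frac1N\log\beta\to F(\sqrt{2c\bar c\rho})$.*

*(iii) The test is exponentially consistent if and only if $\liminf Bh^d\log(1/h)>0$.*

*Proof.* To bound $\beta$ from below, we move a fraction $\delta$ of both samples into a ball much smaller than the bandwidth. This has probability about $e^{-N\delta L}$ and, to leading order, does not raise the observed MMD. A permutation that splits this cluster unevenly has a large MMD, and $\theta_N$ records the cheapest combination of cluster size and imbalance. For the matching bound, we control the moment generating function of $W(u)$ by the occupation numbers of cubes of side $h$. See Appendix D. ∎

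A finite $\rho$ can already give the full exponent. Suppose that $p$ and $q$ vanish outside a bounded set $\Omega$ and are bounded away from zero on it. Taking $\varphi=c\bar c\log(p/q)1_\Omega$ in Eq. (3) below shows that the limit in (ii) equals $D^*$ whenever
$$\rho\ge\frac{c\bar c}2\int_\Omega\log^2(p/q).$$

### 3.4 Optimal exponent with a fixed number of permutations

We return to a fixed kernel on a Polish space and ask how much of the loss is due to the MMD statistic. Define the kernel logistic regression statistic
$$T_\tau(u)=\sup_{f\in\mathcal H}\Big\{\mathcal L(f,u)-\frac{\|f\|^2}{2\tau}\Big\},\qquad\mathcal L(f,u)=\sum_{i=1}^N\big[(u_i-c)f(z_i)-\Lambda_0(f(z_i))\big].$$
Computing it is a concave maximization in at most $N$ variables.

**Theorem 5.** *Fix $B$ and let $D_r^*=\inf_{R,S}\{I(R,S)+rJ(R,S)\}$.*

*(i) Every statistic, even one depending on $P$ and $Q$, has $\limsup-\frac1N\log\beta\le D_r^*<D^*$.*

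*(ii) If $\tau\to0$ and $N\tau\to\infty$, the statistic $T_\tau$ with kernel $k+1$ has $\lim-\frac1N\log\beta=D_r^*$.*

*(iii) If $c=1/2$, then $1-e^{-D_r^*}\ge\frac r{r+1}\big(1-e^{-D^*}\big)$.*

The proof is in Appendix E. The labelings form a random constant-composition code, and the test rejects when the true codeword is decoded into a list of size $r$. Accordingly, $D_r^*$ is the zero-rate list-decoding exponent of [13, Section 3.2], and $D^*$ is an instance of the umlaut information of [14]. On finite alphabets, [13] attains $D^*_r$ with the empirical mutual information $J(\hat P^u,\hat Q^u)$. That statistic is constant when all observations are distinct, so it cannot be used for continuous data.

### 3.5 Discussions

**Threshold choice.** The minimum of two thresholds proposed in [1] changes the exponent. By Theorem 2, omitting it causes a strict loss for every fixed $B$. By Theorem 5, no change of statistic removes the loss entirely.

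**Kernel choice.** With finitely many permutations, the kernel matters at the exponential scale, through the ratios $\lambda_i/\lambda_1$ in Theorem 3. One might hope to flatten these ratios by shrinking the bandwidth, but Theorem 4 shows that this sends the exponent to zero. The logistic statistic makes the exponent independent of the kernel again. With $n=m$, $\alpha=0.05$ and $B=500$, it retains at least $25/26$ of $1-e^{-D^*}$ at every alternative.

**Fixing the random seed.** The failure in Theorem 4(i) is not caused by rare unlucky permutations. A typical fixed set of permutations gives the same rate.

## 4 Application to minimax optimal tests

Let $n=m$ and $h\asymp N^{-2/(4\sigma+d)}$. With this bandwidth and a sufficiently large constant $B$, the permutation test based on the unbiased MMD estimate attains the minimax separation rate over Sobolev balls of smoothness $\sigma$ [10].

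**Theorem 6.** *Let $\sigma>d/4$, and let $P$ and $Q$ have bounded densities. For fixed $B$, this test with the Gaussian kernel satisfies*
$$-\log\beta\asymp N^{4\sigma/(4\sigma+d)}\log N.$$
*If $B$ varies with $N$, the test is exponentially consistent if and only if*
$$\liminf\ B\,N^{-2d/(4\sigma+d)}\log N>0 .$$

*Proof.* When $n=m$, the biased and unbiased estimates of $d_k^2$ are both increasing affine functions of $\sum_{i\ne j:\,u_i=u_j}k(z_i,z_j)$, with coefficients that do not depend on $u$. They therefore define the same permutation test. The condition $\sigma>d/4$ gives $Nv\to\infty$, so Theorem 4 applies. ∎

For example, when $d=2$ and $\sigma=1$, a constant $B$ gives $\beta=\exp(-\Theta(N^{2/3}\log N))$. Exponential consistency requires order $N^{2/3}/\log N$ permutations. This is compatible with [10], which concerns a fixed target error probability.

## 5 Conclusion

We have characterized the decay of the type-II error probability of kernel tests calibrated by random permutations. A fixed kernel attains the optimal exponent exactly when $B\to\infty$. A Gaussian kernel with vanishing bandwidth needs order $h^{-d}/\log(1/h)$ permutations to have any positive exponent. Our results do not cover bandwidths with $Nh^d=O(1)$, resampling with replacement, or thresholds based on the Gram spectrum.

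## Appendix

We use three standard facts. First, the Gibbs variational formula gives, for bounded measurable $\varphi$,
$$\inf_{R,S}\{I(R,S)+(R-S)\varphi\}=\Psi(\varphi):=-c\log Pe^{-\varphi/c}-\bar c\log Qe^{\varphi/\bar c}. \tag{3}$$
Second, $I$ has compact sublevel sets. Hence, if a net of nonnegative lower semi-continuous functions $G_\iota$ increases to $G$, the finite intersection property gives
$$\inf(I+G_\iota)\uparrow\inf(I+G). \tag{4}$$
Third, data processing gives, for any event $E$ and law $\nu$,
$$-\log\mathbf P(E)\le\frac{D(\nu\|\mathbf P)+\log2}{\nu(E)}. \tag{5}$$

We write $\mathrm{kl}(\eta)=\eta\log\frac\eta c+(1-\eta)\log\frac{1-\eta}{\bar c}$, which equals $\sup_t\{(\eta-c)t-\Lambda_0(t)\}$. The letters $a$ and $C$ denote positive constants independent of $N$.

### A Proof of Theorem 1

Let $\nu_0$ be the law of $(U^0,\dots,U^r,Z)$, where the $U^b$ are independent Bernoulli variables with the limiting parameter $c$. Given the labels, $Z\sim P$ if $U^0=1$ and $Z\sim Q$ otherwise. Let $\hat\nu$ be the empirical measure of $N$ independent copies. By Sanov's theorem [18], it satisfies the large deviation principle with good rate function $D(\cdot\|\nu_0)$.

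Let $\hat\nu'$ be the empirical measure of the rows $(u_i^0,\dots,u_i^r,z_i)$, and let $\mathcal C$ be the set of laws under which every label has mean $c$. We claim that $\hat\nu'$ has rate function $D(\cdot\|\nu_0)$ on $\mathcal C$ and $+\infty$ elsewhere.

**Closed sets.** Condition on every label sequence having $n$ ones. This event has probability $e^{-o(N)}$, and given it, $\hat\nu$ has the law of $\hat\nu'$. So Sanov's bound transfers to $\hat\nu'$. The label means under $\hat\nu'$ tend to $c$ and the rate function is good, so the infimum may be restricted to $\mathcal C$.

**Open sets.** In each i.i.d. label sequence, flip uniformly chosen surplus labels until there are $n$ ones. Whenever $U_i^0$ is flipped, redraw $Z_i$ according to its new label. The repaired empirical measure has the law of $\hat\nu'$.

Let $\nu\in\mathcal C$. If $\hat\nu$ is in a sufficiently small neighborhood of $\nu$, the repair changes an arbitrarily small fraction of the rows for large $N$. The repaired measure then lies in any prescribed bounded-Lipschitz ball around $\nu$. So the bound for open sets also transfers.

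**Contraction.** Let $R_b$ and $S_b$ be the laws of $Z$ given $U^b=1$ and $U^b=0$. They depend continuously on $\nu$ while the label means stay away from $0$ and $1$. For $\nu\in\mathcal C$, all mixtures $cR_b+\bar cS_b$ equal the law of $Z$. With $H$ denoting entropy, the chain rule gives
$$D(\nu\|\nu_0)=I(R_0,S_0)+\sum_{b=1}^rH(U^b)-H(U^1,\dots,U^r\mid U^0,Z)\ge I(R_0,S_0)+\sum_{b=1}^rJ(R_b,S_b).$$
Equality holds when the labels are conditionally independent given $Z$. Any pairs with a common mixture can be realized in this way. The contraction principle completes the proof. ∎

### B Proof of Theorem 2

**The exponent.** The quantity $\mathbf E\,\Pi^r$ is the probability that $W(u^b)\ge W(u^0)$ for all $1\le b\le r$. This is a closed condition on the empirical measures, so Theorem 1 gives $\liminf-\frac1N\log\mathbf E\,\Pi^r\ge D_{k,r}$.

For the reverse bound, take a feasible point $(R,S,R',S')$. Since $R^*$ is not a point mass, there is a nonzero $f\in L^2(R^*)$ with $|f|\le1$ and $R^*f=0$. For $t\in(0,1)$, put
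$$R_t=(1-t)R+tR^*,\qquad R'_t=(1-t)R'+t(1+\bar cf)R^*,$$
$$S_t=(1-t)S+tR^*,\qquad S'_t=(1-t)S'+t(1-cf)R^*.$$
The two mixtures agree. After replacing $f$ by $-f$ if necessary,
$$d_k^2(R'_t,S'_t)\ge(1-t)^2d_k^2(R',S')+t^2\|\mu_k(fR^*)\|^2>d_k^2(R_t,S_t).$$
The new point therefore lies in the open set defined by strict inequalities. By convexity, its cost exceeds the original cost by at most $t(D^*+r\log2)$. Apply Theorem 1 and let $t\to0$. Lemma 1 then gives the limit for $\beta$.

**Positivity and growing $B$.** Pinsker's inequality gives $J(R',S')\ge\frac{c\bar c}{2K}d_k^2(R',S')$. Hence
$$D_{k,r}\ge\min_{R,S}\Big\{I(R,S)+\frac{rc\bar c}{2K}d_k^2(R,S)\Big\}.$$
This minimum is positive, and by (4) it increases to $D^*$. If $B\to\infty$, Lemma 1 bounds the exponent below by $D_{k,j}$ for every fixed $j$. Together with (1), this gives the limit $D^*$.

**Strict loss.** Choosing $(R',S')=(R,S)$ shows that $D_{k,r}\le D_r^*$. It remains to prove $D^*_r<D^*$. By symmetry we may assume $R^*\ne P$. Consider the pair $(R_t,R^*)$, where now $R_t=(1-t)R^*+tP$.

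If $P\ll R^*$, convexity gives $I(R_t,R^*)\le D^*-tcD(R^*\|P)$. Moreover, with $f=dP/dR^*-1$ and $t\le1/2$,
$$J(R_t,R^*)\le C\int\min\{t|f|,t^2f^2\}\,dR^*=o(t).$$

Otherwise, choose a set $A$ with $P(A)>0=R^*(A)$. Using convexity of $x\log x$ outside $A$, we get $I(R_t,R^*)\le D^*+cP(A)\,t\log t$, while $J(R_t,R^*)\le t\log2$.

In both cases $I+rJ<D^*$ for small $t$. ∎

### C Proof of Theorem 3

Expanding $p^cq^{\bar c}$ gives $D^*\sim c\bar c\epsilon^2/2$. The function $\tilde e_i=\lambda_i^{-1}\mu_k(e_iM)\in\mathcal H$ equals $e_i$ up to a constant, $M$-almost everywhere. In particular, $e_i$ is bounded. The functions $\sqrt{\lambda_i}\,\tilde e_i$ are orthonormal in $\mathcal H$, so Bessel's inequality gives $\operatorname{Var}_M\psi\le\lambda_1\|\psi\|^2$ for $\psi\in\mathcal H$.

**Upper bound.** Let $f=\sum_if_ie_i$ be a finite sum, and let $f'=(\sum_i\lambda_if_i^2/\lambda_1)^{1/2}e_1$. Take $R=(1+\epsilon\bar cf)M$ and $S=(1-\epsilon cf)M$, and define $R',S'$ in the same way from $f'$. This point is feasible for small $\epsilon$, and its cost is
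$$\frac{c\bar c\epsilon^2}2\sum_i\Big[(g_i-f_i)^2+\frac{r\lambda_i}{\lambda_1}f_i^2\Big]+O(\epsilon^3).$$
Letting $\epsilon\to0$ and minimizing over $f$ gives the upper bound.

**Lower bound.** Fix a finite sum $\phi=\sum_i\phi_i\tilde e_i$. Consider any feasible point of cost at most $D^*$. By Pinsker's inequality, its mixture $M'$ is within $O(\epsilon)$ of $M$ in total variation. The MMD constraint provides $\psi\in\mathcal H$ with $\|\psi\|\le\|\phi\|$ and $(R'-S')\psi\ge(R-S)\phi$.

Apply (3) with $\varphi=\epsilon c\bar c\phi$. Apply it again with $M'$ in place of both $P$ and $Q$, and $\varphi=-\epsilon c\bar c\psi/r$. Uniformly over these feasible points,
$$I(R,S)+\epsilon c\bar c(R-S)\phi\ge c\bar c\epsilon^2\Big[M(g\phi)-\tfrac12\operatorname{Var}_M\phi\Big]-O(\epsilon^3),$$
$$rJ(R',S')-\epsilon c\bar c(R'-S')\psi\ge-c\bar c\epsilon^2\,\frac{\lambda_1\|\phi\|^2}{2r}-O(\epsilon^3).$$
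Adding the two, the cost is at least
$$\frac{c\bar c\epsilon^2}{2}\sum_i\Big[2g_i\phi_i-\Big(1+\frac{\lambda_1}{r\lambda_i}\Big)\phi_i^2\Big]-O(\epsilon^3).$$
Letting $\epsilon\downarrow0$ and maximizing over $\phi$ gives the lower bound. For negative $\epsilon$, replace $g$ by $-g$. ∎

### D Proof of Theorem 4

#### D.1 Reductions

**The function $F$.** The norm $\|R-S\|_2$ is the supremum of $(R-S)\varphi$ over $\varphi\in C_c(\mathbb R^d)$ with $\|\varphi\|_2\le1$. Restrict this supremum to the convex hull of finitely many such functions, including $0$. The infimum over $(R,S)$ can then be restricted to a compact convex sublevel set of $I$, and Sion's minimax theorem applies. By (3) and (4),
$$F(\theta)=\sup\{\Psi(\theta\varphi):\ \varphi\in C_c(\mathbb R^d),\ \|\varphi\|_2\le1\}. \tag{6}$$
We have $\Psi(\theta\varphi)=\theta(P-Q)\varphi+O(\theta^2)$ and $F(\theta)\le\theta\|p-q\|_2$. Hence $F(\theta)\sim\theta\|p-q\|_2$ at zero. By (4), $F(\theta)\uparrow D^*$ at infinity.

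**The parameter $\theta_N$.** For $t\ge0$ we have $a\min\{t,t^2\}\le\Lambda(t)\le t^2/8$. Since $L\to\infty$, it follows that
$$\sqrt{8L}\le s\sqrt r\le CL,\qquad a\sqrt{Lrv}\le\theta_N\le CL\sqrt{rv}. \tag{7}$$
The inverse of $\Lambda$ on $[0,\infty)$ is concave, increasing and zero at zero. Thus $rs=r\Lambda^{-1}(L/r)$, and with it $\theta_N$, increases with $r$.

If $r$ is fixed, then $s\to\infty$ and $\Lambda(s)\sim\max\{c,\bar c\}s$. This gives $\theta_N\sim\frac12\min\{c,\bar c\}\sqrt v\log(1/v)$.

If $rv\log(1/v)\to\rho\in(0,\infty)$, then $L\sim\log(1/v)$, $s\to0$ and $\Lambda(s)\sim c\bar cs^2/2$. This gives $\theta_N\to\sqrt{2c\bar c\rho}$. Monotonicity in $r$ extends this limit to $\rho=0$ and $\rho=\infty$.

Parts (i)–(iii) therefore follow from the general formula, except for the conditional claim in (i), which is proved in Section D.5.

**Bounded $\theta_N$.** Passing to subsequences, we may assume $\theta_N\to\theta\in[0,\infty]$. For $\theta<\infty$ we will prove, for any sequence of positive integers $r$, that
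$$-\log\mathbf E\,\Pi^r\sim NF(\theta_N). \tag{8}$$
In this case $F(\theta_N)\asymp\theta_N$, $N\theta_N\to\infty$, and
$$rs\sqrt N=o(N\theta_N),\qquad r\log N=o(N\theta_N). \tag{9}$$
The first estimate is equivalent to $Nv\to\infty$. The second follows from $r\le C\theta_N^2/(Lv)$ and $\log N\le\log(Nv)+2L=o(NvL)$. By Lemma 1 and (9), the asymptotics (8) transfer to $\beta$.

If $\theta=\infty$, fix $\rho>0$ and let $j=\lceil\rho/(v\log(1/v))\rceil$. Then $j\le r$ eventually. Lemma 1 and (8), applied with $j$, give $\liminf-\frac1N\log\beta\ge F(\sqrt{2c\bar c\rho})$. Now let $\rho\to\infty$ and use (1).

From here on we assume $\theta<\infty$.

#### D.2 Two lemmas

The first lemma holds for any kernel with $k(x,x)\le K$. It uses the Gaussian mixture argument of Kakade, Seeger and Foster [17].

**Lemma 2.** *For every $z$ and $\tau>0$, we have $\mathbf E_ue^{T_\tau(u)}\le(N+1)e^{\tau KN/8}$.*

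*Proof.* The supremum defining $T_\tau$ may be restricted to the span of the $k(z_i,\cdot)$. Let $\xi$ be a centered Gaussian vector in this span with covariance $\tau\,\mathrm{Id}$. Since $\Lambda_0''\le1/4$ and $\mathbf E\,\xi(z_i)^2\le\tau K$,
$$\mathbf E_\xi\mathcal L(f+\xi,u)\ge\mathcal L(f,u)-\tau KN/8.$$
The divergence between the laws of $f+\xi$ and $\xi$ is $\|f\|^2/(2\tau)$. The Gibbs variational formula therefore gives
$$e^{T_\tau(u)}\le e^{\tau KN/8}\,\mathbf E_\xi e^{\mathcal L(\xi,u)}.$$
For i.i.d. Bernoulli$(n/N)$ labels, $e^{\mathcal L(\xi,u)}$ has mean one. Such labels have exactly $n$ ones with probability at least $1/(N+1)$, and are then uniform. ∎

For $t>0$, let $Y_t(z)=\sup_{\|g\|\le1}\sum_i\Lambda(tg(z_i))$. Writing $W(u)$ as a supremum over the unit ball gives $tW(u)\le T_\tau(u)+t^2/(2\tau)+Y_t$. With $K=1$ and $\tau=2t/\sqrt N$, Lemma 2 yields
$$\mathbf E_ue^{tW(u)}\le(N+1)\exp\big(t\sqrt N/2+Y_t\big). \tag{10}$$
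This is a mean-field bound of the kind studied in [21].

**Lemma 3.** *Fix $\epsilon\in(0,1)$. If $z_1,\dots,z_N$ are independent, with densities bounded by a constant, then $\log\mathbf E\exp(rY_{(1-\epsilon)s})=o(N\theta_N)$.*

*Proof.* Partition $\mathbb R^d$ into cubes of side $h$. For $\|g\|\le1$, let $g_j$ be the supremum of $|g|$ on the $j$th cube. Then $g_j\le1$ and $\sum_jg_j^2\le C$. For the second bound, rescale to $h=1$, embed the Gaussian space $\mathcal H$ continuously in the Sobolev space $H^d(\mathbb R^d)$, and apply Sobolev's inequality on each unit cube.

Let $N_j$ be the number of observations in the $j$th cube, and $\kappa_j=\mathbf EN_j$. Then $\kappa_j\le\bar\kappa:=CNv$ and $\sum_j\kappa_j=N$. Put $\ell=(1-\epsilon)L$ and $t=\lceil2e^\ell\bar\kappa\rceil$, so that $t\to\infty$. Convexity gives $r\Lambda((1-\epsilon)s)\le\ell$. Using $N_j\le t+(N_j-t)^+$ and $\Lambda(sg_j)\le s^2g_j^2/8$, we obtain
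$$rY_{(1-\epsilon)s}\le Ctrs^2+\ell\sum_j(N_j-t)^+.$$
Since $e^L=\sqrt{r/v}$, the first term is at most $Ce^{-\epsilon L}(s\sqrt r)N\theta_N$. By (7), this is $o(N\theta_N)$.

For the second term, we use
$$e^{\ell(N_j-t)^+}\le1+\sum_{i>t}e^{\ell(i-t)}\binom{N_j}i,\qquad\mathbf E\prod_j\binom{N_j}{i_j}\le\prod_j\frac{\kappa_j^{i_j}}{i_j!}.$$
The latter inequality follows by summing over disjoint sets of observations and then dropping disjointness. Since $e^\ell\kappa_j/t\le1/2$, we have $\sum_{i>t}e^{\ell(i-t)}\kappa_j^i/i!\le\kappa_j^t/t!$. Expanding the product over $j$ gives
$$\log\mathbf E\,e^{\ell\sum_j(N_j-t)^+}\le\sum_j\frac{\kappa_j^t}{t!}\le\frac N{\bar\kappa}\Big(\frac{e\bar\kappa}t\Big)^t\le Ce^{2L-(\ell-1)t}\to0.$$
This proves the lemma. ∎

#### D.3 Upper bound on the error probability

Fix $\epsilon\in(0,1)$ and let $s'=(1-\epsilon)s$. Markov's inequality gives $\Pi\le e^{-s'W(u^0)}\mathbf E_ue^{s'W(u)}$. By (9) and (10),
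$$\mathbf E\,\Pi^r\le e^{o(N\theta_N)}\,\mathbf E\exp\big(-rs'W(u^0)+rY_{s'}\big).$$

Fix $\varphi\in C_c(\mathbb R^d)$ with $\|\varphi\|_2\le1$, and let $\varphi_h=v^{-1}\int k(\cdot,y)\varphi(y)\,dy$. Then $\varphi_h\to\varphi$ uniformly. Young's inequality gives $\|\sqrt v\,\varphi_h\|\le1$ in $\mathcal H$. With $\psi=(1-\epsilon)\theta_N\varphi_h$, it follows that
$$rs'W(u^0)\ge\frac1c\sum_{i=1}^n\psi(x_i)-\frac1{\bar c}\sum_{i=1}^m\psi(y_i).$$

Tilt $P$ by $e^{-\psi/c}$ and $Q$ by $e^{\psi/\bar c}$. The product of the normalizing constants is $e^{-N\Psi(\psi)}$. The tilted densities are uniformly bounded, so Lemma 3 applies under the tilted law. Hence
$$-\log\mathbf E\,\Pi^r\ge N\Psi(\psi)-o(N\theta_N).$$
If $\theta>0$, then $\Psi(\psi)\to\Psi((1-\epsilon)\theta\varphi)$. If $\theta=0$, then $\Psi(\psi)/\theta_N\to(1-\epsilon)(P-Q)\varphi$. Letting $\epsilon\to0$ and optimizing over $\varphi$, using (6), gives
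$$-\log\mathbf E\,\Pi^r\ge(1-o(1))NF(\theta_N).$$

#### D.4 Lower bound on the error probability

**Parameters.** If $\theta>0$, fix any $(R,S)$ with $I(R,S)$ and $\|R-S\|_2$ finite. If $\theta=0$, take $(R,S)=(P,Q)$. Fix $\zeta>\|R-S\|_2$.

Choose the sign for which $\Lambda(s)=\Lambda_0(\pm s)$, and put
$$\eta=c+\Lambda_0'(\pm s),\qquad\Delta=|\eta-c|,\qquad\delta=c\bar c\,\zeta\sqrt v/\Delta .$$
Since $\mathrm{kl}(\eta)=s\Delta-\Lambda(s)$, definition (2) gives
$$\delta\big(L+r\,\mathrm{kl}(\eta)\big)=\theta_N\zeta. \tag{11}$$
In particular, $\delta\to0$. Convexity and (7) give $\Delta\ge\Lambda(s)/s\ge a/\sqrt r$. Therefore $a\sqrt v\le\delta\le Cve^L$.

**Creating a cluster.** Since $D^*<\infty$, the function $p\wedge q$ has a Lebesgue point $x_0$ at which it is positive. Let $G$ be the ball of radius $h/L$ around $x_0$. Then $\gamma:=\int_Gp\wedge q\ge avL^{-d}$. Let $V$ have density $(p\wedge q)1_G/\gamma$, and define
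$$R_N=(1-\delta)R+\delta V,\qquad S_N=(1-\delta)S+\delta V,\qquad\nu=R_N^n\times S_N^m.$$
We claim that
$$D(\nu\|P^n\times Q^m)\le(1+o(1))\,N\,[I(R,S)+\delta L]. \tag{12}$$

If $\theta=0$, then $dR_N/dP$ is at most $1+\delta/\gamma$ on $G$ and at most $1$ elsewhere. So
$$D(R_N\|P)\le(\delta+Cv)\log(1+\delta/\gamma)\le(1+o(1))\delta L.$$
If $\theta>0$, convexity gives $D(R_N\|P)\le D(R\|P)+\delta\log(1/\gamma)$. Here (7) gives $rv\ge a/L^2$, so $\log(1/\gamma)\le L+O(\log L)$. The same bounds hold for $S_N$, which proves (12).

Let $g=k(x_0,\cdot)$ and $l=\lfloor N\delta-(N\delta)^{2/3}\rfloor$. For suitable deterministic $o(\cdot)$ terms, the following three properties define an event $E$ with $\nu(E)\to1$:

- At least $l$ observations lie in $G$. This holds because $N\delta\to\infty$.
- $N^{-1}\sum_ig(z_i)=o(1)$. The mean is at most $\delta+Rg+Sg$, which vanishes because $R$ and $S$ have no atoms.
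- $W(u^0)\le Nc\bar c\sqrt v\,(\|R-S\|_2+o(1))$. The vector defining $W(u^0)$ has mean of norm $Nc\bar c(1-\delta)d_k(R,S)\le Nc\bar c\sqrt v\|R-S\|_2$. Its total variance is at most $N=o(N^2v)$.

**Splitting the cluster.** Fix $z\in E$ and select $l$ observations in $G$. Choose an integer $j$ between $cl$ and $\eta l$ with $|j-\eta l|\le1$. Then $|j-cl|\sim\Delta l\sim Nc\bar c\zeta\sqrt v$.

By the type bound for binomial probabilities, a uniform labeling gives exactly $j$ ones to the selected observations with probability at least
$$(N+1)^{-2}\exp\Big(-l\,\mathrm{kl}(j/l)-(N-l)\,\mathrm{kl}\big(\tfrac{n-j}{N-l}\big)\Big).$$
We have $\mathrm{kl}(j/l)\le\mathrm{kl}(\eta)$. The second divergence term is at most $C(\Delta l)^2/N$. This is $o(l\,\mathrm{kl}(\eta))$, because $\mathrm{kl}(\eta)\ge2\Delta^2$ and $l/N\to0$.

Condition on this split, and let $X=\pm\sum_i(u_i-c)g(z_i)$, with the sign chosen above. Then $X\le W(u)\le N$. Let $\bar g_{\rm in}$ and $\bar g_{\rm out}$ be the averages of $g$ over the selected and the remaining observations. They tend to $1$ and $0$, respectively. The conditional mean of $X$ is therefore
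$$|j-cl|\,(\bar g_{\rm in}-\bar g_{\rm out})\sim Nc\bar c\zeta\sqrt v,$$
which exceeds $W(u^0)+1$ for large $N$. A variable bounded above by $N$, with nonnegative mean, is at least its mean minus one with probability at least $1/(N+1)$. Uniformly on $E$, we get
$$\Pi\ge(N+1)^{-3}\exp\big(-(1+o(1))N\delta\,\mathrm{kl}(\eta)\big).$$
Combining this with (5), (9), (11) and (12),
$$-\log\mathbf E\,\Pi^r\le(1+o(1))\,N\,[I(R,S)+\theta_N\zeta].$$
Let $\zeta\downarrow\|R-S\|_2$ and, if $\theta>0$, minimize over $(R,S)$. This proves (8).

#### D.5 Conditioning on the permutations

Let $B$ be fixed. By Markov's inequality, the conditional error probability is at most $N\beta$ with probability tending to one. By (9), this gives one direction.

For the other, assume by symmetry that the limiting proportion satisfies $c\le1/2$. Let $A=\{i:u_i^1=\dots=u_i^r=1\}$. With probability tending to one,
$$|A|\sim c^rN,\qquad\sum_{i\in A}(u_i^0-c)=o(N),\qquad\sum_{i\le n}(u_i^b-c)=o(N)\quad(1\le b\le r).$$
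Fix such labelings, take $\zeta>\|p-q\|_2$, and put $\delta=c\zeta\sqrt v$. Starting from $P^n\times Q^m$, replace each $z_i$ with $i\in A$ by a draw from $V$, independently with probability $N\delta/|A|$. As in (12), the new law has divergence at most $(1+o(1))N\delta L$.

We have $\|\mu_k(V)\|\to1$, while $\|\mu_k(P)\|$ and $\|\mu_k(Q)\|$ are $O(\sqrt v)$. Under the new law, the vector defining $W(u^b)$ therefore has mean of norm $(1+o(1))Nc\bar c\zeta\sqrt v$ for $1\le b\le r$. For $b=0$, this norm is at most $(1+o(1))Nc\bar c\|p-q\|_2\sqrt v$. All total variances are at most $N$, so the test accepts with probability tending to one.

By (5), the conditional error probability is at least $\exp(-(1+o(1))\,n\zeta\sqrt v\,L)$. Letting $\zeta\downarrow\|p-q\|_2$ completes the proof. ∎

### E Proof of Theorem 5

**Part (i).** The inequality $D^*_r<D^*$ was proved in Appendix B, without any assumption on $R^*$.

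Fix $(R,S)$ with $I=I(R,S)<\infty$, and write $J=J(R,S)$, $M=cR+\bar cS$ and $\nu=R^n\times S^m$. Fix $\epsilon>0$. By the law of large numbers, the event
$$E=\Big\{\frac{d\nu}{d(P^n\times Q^m)}\le e^{N(I+\epsilon)},\ \ \frac{d\nu}{dM^N}\le e^{N(J+\epsilon)}\Big\}$$
has $\nu(E)\to1$. Since $\Pi$ is a valid $p$-value, $M^N(\Pi\le t)\le t$. Thus $\nu(E\cap\{\Pi\le e^{-N(J+2\epsilon)}\})\le e^{-N\epsilon}$, and
$$\beta\ge\mathbf E\,\Pi^r\ge(1-o(1))\,e^{-N(I+\epsilon)-rN(J+2\epsilon)}.$$
Let $\epsilon\to0$ and minimize over $(R,S)$.

**Part (ii).** Here $\mathcal H$ is the space of the kernel $k+1$. Since $\tau\to0$, Lemma 2 and Markov's inequality give $\Pi\le e^{o(N)-T_\tau(u^0)}$ uniformly in $z$.

For $f\in\mathcal H$, with $M=cR+\bar cS$ and $\eta=c\,dR/dM$, define
$$\Phi_f(R,S)=c\bar c(R-S)f-M\Lambda_0(f)=\int\big[(\eta-c)f-\Lambda_0(f)\big]\,dM.$$
This function is bounded and continuous in $(R,S)$. Its supremum over all bounded measurable $f$ is $\int\mathrm{kl}(\eta)\,dM=J(R,S)$, which is the standard link between logistic loss and Jensen–Shannon divergence. Since $k$ is characteristic, the space of $k+1$ is dense in $L^2(M)$ for every $M$ [22]. As $f\mapsto\Phi_f$ is Lipschitz in $L^1(M)$, we get $\sup_{f\in\mathcal H}\Phi_f=J$.

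Let $\mathcal G\subset\mathcal H$ be finite and contain $0$. Since $N\tau\to\infty$, uniformly in $z$,
$$T_\tau(u^0)\ge N\max_{f\in\mathcal G}\Phi_f(\hat P^{u^0},\hat Q^{u^0})-o(N).$$
Lemma 1, Theorem 1 with no permutations, and Varadhan's lemma [18] give
$$\liminf-\tfrac1N\log\beta\ge\inf\big(I+r\max_{f\in\mathcal G}\Phi_f\big).$$
By (4), the right side increases to $D_r^*$ as $\mathcal G$ grows.

**Part (iii).** Let $t=1/(r+1)$ and $w=\big((p^t+q^t)/2\big)^{1/t}$. For $(R,S)$ with $I(R,S)<\infty$, let $\omega$ be the density of $M$. Minimizing pointwise over $\eta$ and then using Jensen's inequality,
$$I+rJ=\int\omega\big[\log\omega+(r+1)\mathrm{kl}(\eta)-\eta\log p-(1-\eta)\log q\big]\ge\int\omega\log\frac\omega w\ge-\log\int w.$$
The last expression is Gallager's function; see [13].

Let $\bar\varepsilon$ be the average of $r+1$ independent random signs, and let $x=\frac12\log(p/q)$. Then $w=\sqrt{pq}\,\mathbf E\cosh(x\bar\varepsilon)$. Since $\cosh(x\bar\varepsilon)\le1+\bar\varepsilon^2(\cosh x-1)$ and $\mathbf E\,\bar\varepsilon^2=t$,
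$$w\le(1-t)\sqrt{pq}+t\,\frac{p+q}2.$$
By continuity, this also holds where $pq=0$. Integrating gives $e^{-D_r^*}\le(1-t)e^{-D^*}+t$, which is the claim. ∎
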